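# How Long Can a Rational Group Stay Wrong? Worst-Case Rates for Preferred-Action Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayo-Wilson, Zollman, and Danks showed that a connected group of scientists who follow the evidence, but occasionally return to their favorite theories, converges on the best action whoever surrounds it, provided every action is someone's favorite. I ask how fast. The results concern learners who experiment with probability of order $1/n$ at stage $n$, in difficult problems with bounded outcomes and a unique best action. In the worst surroundings, the chance that most of the group's work in $n$ stages is wasted is $n^{-\Theta+o(1)}$, and I determine $\Theta$ for every finite connected network. One honest, individually convergent outsider suffices to produce this worst case. Without outsiders, $k$ proponents of the best action are worth between $\sqrt k$ and $k$ times as much as one, and both orders of magnitude occur. Among such learners, the best worst-case use of a fixed experimental budget in a large network of bounded degree requires nearly every member to be individually irrational.

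---

The Independence Thesis says that norms for individual inquirers and norms for communities can come apart. Mayo-Wilson, Zollman, and Danks (2011, 2013) support it with *preferred-action* learners. At stage $n$, such a scientist tries her favorite action with probability $1/n$ and otherwise does whatever has worked best in her neighborhood. Alone, she never gives up her favorite. But a connected group in which every action has a proponent converges on an optimal action, and it does so whatever other scientists are doing. In their terms, the methods are *group universally convergent* (GUC), although none is *convergent in isolation* (IC).

This guarantee treats one proponent like a thousand, a ring like a complete network, and a sheltered group like one exposed to outsiders. Yet anyone who recommends dogmatism as a cure for groupthink should want to know how long the cure takes. In this article, I find the rate in the GUC guarantee. The analysis covers all *nearly greedy* methods, a class containing both the preferred-action methods and the authors' main example of an individually rational method. It assumes a difficult problem, bounded outcomes, and a unique optimal action. There are four conclusions.

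First, the chance of prolonged error falls only as a power of time. Its worst-case exponent is the value of an explicit concave program on the network.

Second, up to a factor that does not depend on the network, this exponent is the amount of experimentation that the best-placed member can see. Proponents elsewhere can be neutralized by one outsider who reports all his results honestly and is himself certain to converge.

Third, network structure matters even without outsiders. No network has a larger exponent than the complete one, and when everyone experiments with the best action I characterize the networks that equal it. A hierarchy can reduce the value of $k$ proponents to the order of $\sqrt k$, and no network does worse.

Finally, Mayo-Wilson et al. suggest that group norms might require individual irrationality, but their theorems show only that it is permitted. Once speed counts, it can be required of nearly greedy learners.

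Several lines of work are close to this one. Zollman (2007, 2010) and Rosenstock, Bruner, and O'Connor (2017) compare networks of myopic learners by simulation. Banihashem et al. (2023) prove bounds on learning failure when myopic agents share one history; see also Banihashem, Collina, and Slivkins (2026). For one learner, Auer, Cesa-Bianchi, and Fischer (2002) show that experimenting with probability $c/n$ gives logarithmic regret if $c$ is large enough, and Fan and Glynn (2021) find power-law regret tails for optimized algorithms. Kolla, Jagannathan, and Gopalan (2018) and Vial, Shakkottai, and Srikant (2022) bound the regret of confidence-bound methods on networks, the latter allowing malicious neighbors. None of these works determines how a failure exponent depends on the network.

My outsider is a relative of Bala and Goyal's (1998) "royal family." Unlike the agents of Holman and Bruner (2015) and Weatherall, O'Connor, and Bruner (2020), he neither biases nor selects his data. The proofs use the exponential martingales and changes of measure of classical ruin theory. Lemma 2 is modeled on Garbit and Raschel's (2016) formula for the chance that a random walk stays in a cone, although I prove what is needed directly.

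## 1. A Model of Occasional Dissent

I use the model of Mayo-Wilson et al. (2011). Finitely many scientists occupy the vertices of an undirected graph. At each stage, each performs one of $K\ge2$ actions. Outcomes are drawn independently, from distributions fixed by the action and the state of the world. Each scientist sees the actions and outcomes in her *neighborhood*, which includes herself.

A method is IC if, in every state, the probability that an isolated user performs an optimal action tends to one. It is *universally convergent* (UC) if this holds in every network, whatever methods the others use.

A scientist's *estimate* of an action is the average of the outcomes she has seen from it, or zero if she has seen none. Call her **nearly greedy** if she behaves as follows. At stage $n$, independently of everything else, she *experiments* with action $a$ with probability $\varepsilon_n(a)$. If she does not experiment, she performs an action of highest estimate, breaking ties in any way. For each $a$, either $\varepsilon_n(a)$ is always zero or $n\varepsilon_n(a)$ has a finite positive limit. The limit, zero in the first case, is her **rate** for $a$. If it is positive, she is a **proponent** of $a$.

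A preferred-action learner has rate 1 for her favorite and 0 for the rest. The "decreasing epsilon greedy" learner of Mayo-Wilson et al., who picks a random action with probability $1/(n+1)$, has rate $1/K$ for each action. Anyone whose rates are all positive is UC: by the Borel–Cantelli lemma she tries every action infinitely often, so all her estimates converge.

A **group** is a connected graph $G$ on a set $V$ of $N$ nearly greedy scientists, with a proponent for every action. Its **surroundings** consist of finitely many outsiders, with arbitrary methods and arbitrary links to the members and to each other. Members include their outside neighbors' outcomes in their estimates.

One kind of outsider needs a name. A **soloist** is a neighbor of every member. He behaves like a nearly greedy learner with the same rate $\lambda>0$ for every action, except that he forms his estimates from his own outcomes alone. He too is UC.

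The following assumptions hold throughout.

- Outcomes lie in $[0,1]$.
- The problem is *difficult*: no finite history establishes that an action is optimal, and in each state each action yields zero with probability strictly between zero and one.
- The true state has a unique optimal action $a^*$.

The *Bernoulli problem*, in which each action has an unknown success probability in $(0,1)$, is difficult.

Let $M_n$ be the number of *mistakes*, or performances of suboptimal actions, made by members in the first $n$ stages. The group is **stalled** at $n$ if $M_n>Nn/2$. Write $p_n$ for the probability of this event. The group's **exponent** is *at least* $\beta$ if $p_n\le n^{-\beta+o(1)}$, *at most* $\beta$ if $p_n\ge n^{-\beta-o(1)}$, and *equal to* $\beta$ if both hold. Larger exponents are better. The $o(1)$ terms may depend on the state, the group, and the surroundings.

The state enters the results through one function. Let $X$ be an outcome of $a^*$, and let $r>0$ be the highest expected outcome of any other action. Put $\Delta=\mathbb EX-r$ and $\pi=\Pr(X=0)$, and define

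$$f(t)=1-\mathbb E\,e^{t(r-X)},\qquad t\ge0.$$

This function is strictly concave, with $f(0)=0$ and $f'(0)=\Delta$. It satisfies

$$f(t)\le \Delta t\qquad\text{and}\qquad f(t)\le 1-\pi e^{rt}.\tag{1}$$

So it rises to a maximum $J\in(0,1)$ at a unique point $t_*$ and returns to zero at a unique point $\tau>t_*$.

As a running example, take physicians comparing treatments. One succeeds 55% of the time and the others 50%. Then

$$J=1-\sqrt{0.99}\approx0.00501,\qquad t_*=\log(11/9),\qquad \tau=2t_*,\qquad \Delta\tau\approx0.0201.$$

Finally, given weights $y_v\ge0$ on the members, write $y[u]$ for the total weight of the members in $u$'s neighborhood. Let $c_u$ be member $u$'s rate for $a^*$, and put

$$C=\sum_{u\in V}c_u,\qquad D=\max_{v\in V}c[v].$$

For preferred-action learners, $C$ is the number of proponents of the best action, and $D$ is the largest number of them that any one member sees.

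## 2. Individual versus Group Speed

The first theorem gives the exact rate at which a group is guaranteed to learn.

**Theorem 1.** *Let*

$$\Theta=\max\Big\{\sum_{u\in V}c_u f(y[u])\;:\;y\ge0,\ \sum_{v\in V}y_v\le\tau\Big\}.$$

*In all surroundings, the exponent is at least $\Theta$, and $\mathbb EM_n\le n^{\max(1-\Theta,0)+o(1)}$. Both bounds are attained either with no outsiders or with a single soloist, whose rate may depend on the group and the state.*

The formula can be read as follows. A stalled group obtains only on the order of $\log n$ results about $a^*$ in $n$ stages, so a sufficient run of bad luck is only polynomially unlikely. That luck must mislead every member, since one who is lastingly convinced will convert the rest. The weight $y_v$ is the price of keeping $v$ unconvinced, and proponent $u$ faces the combined price $y[u]$ of all who see her work. An outside source can supply misleading results at a cost of $\tau$ per unit of evidence. If everyone sees that source, the same bad luck misleads them all, and so the prices cannot total more than $\tau$.

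**Theorem 2.** *For every group, $JD\le\Theta\le\min\{JC,\Delta\tau D\}$. For a fixed group and action $a^*$, the infimum of $\Theta/J$ over Bernoulli states in which $a^*$ is uniquely optimal is $D$.*

Thus a group's guaranteed speed is, up to a constant factor, that supplied by its best neighborhood. If one member sees every proponent, then $\Theta=JC$. Otherwise $\Theta<JC$ in some states.

In the running example, an isolated group of preferred-action learners with one proponent of the best treatment makes about $n^{0.995}$ mistakes in expectation. Two hundred proponents in a complete network reduce this to $n^{o(1)}$, in any surroundings. On a ring, however, $D\le3$. One soloist can then force at least $n^{0.939}$ expected mistakes for large $n$, however many proponents the ring contains.

The soloist does harm because he is seen but does not listen. If he pooled his neighbors' outcomes with his own, he would be a member who sees everyone, and the enlarged group would have $\Theta=J(C+\lambda)$. The individual standard UC does not distinguish these two versions of him.

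What happens without outsiders? Call $G$ **balanced** if some weights $y\ge0$ give $y[u]=1$ for every member $u$. Regular networks are balanced, as is any network with a member who sees everyone. Two linked professors, each with two students who see nobody else, are not. The neighborhoods of the four students count every weight twice for a professor and once for a student, as do those of the two professors, so balance would require $4=2$.

**Theorem 3.** *Without outsiders, the exponent is at most $JC$, and it equals $JC$ if $G$ is balanced. If $G$ is not balanced and every $c_u$ is positive, the exponent is at most some number strictly below $JC$.*

The ring, the wheel, and the complete network are the usual test cases in network epistemology. All three are balanced, so in isolation they have the same exponent. This is compatible with the differences seen in simulations, which concern purely myopic learners. But it means that these three networks conceal an effect that can be large. To measure it, put

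$$F=\max\Big\{\sum_{u\in V}c_u\,y[u]\;:\;y\ge0,\ y[u]\le1\text{ for all }u\in V\Big\}.$$

When every $c_u=1$, this is the efficient fractional domination number of $G$ (see Grinstead and Slater 1990).

**Theorem 4.** *Without outsiders, the exponent is at least $JF$. Moreover:*

*(i) If $c_{\min}=\min_u c_u$ is positive, the exponent is at most*

$$\frac{\Delta}{r}\log\Big(\frac{C}{\pi c_{\min}}\Big)F.$$

*In this case no larger constant can replace $F$ in the lower bound for all Bernoulli states in which $a^*$ is uniquely optimal.*

*(ii) In a group of preferred-action learners with $k$ proponents of $a^*$, we have $F\ge\sqrt k$. For every $k$, some such group has exponent at most $\psi\lceil\sqrt k\rceil$, where $\psi=\max_{t\ge0}(f(t)+\Delta t)$.*

The slow group in (ii) has about $\sqrt k$ professors, all linked to each other, each with about $\sqrt k$ students. Bad luck among the professors alone misleads everyone. Each student's results are offset by her professor's, and each professor finds her students' results offset by the professors'.

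If the same professors are linked only in a line, weights of $1/3$ on them show that $F\ge k/3$. So adding links among the professors lowers the exponent from order $k$ to order $\sqrt k$. Adding every remaining link raises it to $Jk$.

Now suppose that a community has a fixed budget of experimentation and must decide who will spend it.

**Theorem 5.** *Fix $G$ and $C$, and suppose that no neighborhood in $G$ has more than $d$ members. The largest possible value of $\Theta$ is $JC$, and it is attained when $a^*$ has only one proponent. In any group attaining it, at most $d\tau/t_*$ members are IC. If $G$ is not balanced, no group consisting entirely of IC members has exponent $JC$, even without outsiders.*

The optimum requires no knowledge of which action is best: one can give each action's whole budget to one specialist. In the running example, an optimal ring contains at most six individually rational members, whatever its size.

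One might object that IC members can approach the optimum by keeping tiny positive rates for the actions assigned to others. They can, but their own exponents in isolation then approach zero when one of those actions is best. If they instead share the budget equally, Theorem 2 gives $\Theta\le\Delta\tau dC/N$, a vanishing fraction of the optimum when $N$ is much larger than $d$.

The effect also separates the two methods of Mayo-Wilson et al. Arrange $K$ schools in a row, each a complete network of $q\ge2$ physicians. Join consecutive schools by one link, with nobody on two such links. If each school prefers a different treatment, then $\Theta=Jq$ whichever treatment is best. If everyone is epsilon greedy, the total rate for each treatment is unchanged, but $\Theta\le\Delta\tau(q+1)/K$. With twenty treatments and large schools, the individually irrational physicians have an exponent about five times as large, or more.

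## 3. Conclusion

Groups that meet the same standard of convergence can differ greatly in how long they stay wrong. For nearly greedy learners, under the assumptions of section 1, the worst-case difference is given exactly by Theorem 1. What protects a group is having the proponents of a theory where one person can see them together. Spreading experimentation evenly makes each member convergent, but in a large sparse network it forfeits most of that protection.

These results have limits. They are asymptotic, and they do not compare nearly greedy methods with methods that adapt their experimentation to the data. I have also not found the exponent of every isolated group. Lemmas 1 and 2 determine it whenever $\sum_u c_uf(y[u])$ has a maximizer over $y\ge0$ with every $y[u]\le\tau$. In the remaining cases they give only bounds.

## Appendix

### Proofs of Theorems

The proofs rest on four lemmas, which are stated and proved in the next section. Say that $v$ *reads* $u$ if $u$'s outcomes enter $v$'s estimates. Members read their whole neighborhoods, and a soloist reads only himself. For any scientist $u$, let $y[u]$ be the total weight of those who read $u$. For members this agrees with the earlier notation.

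**Theorem 1.** *The exponent is at least $\Theta$ in all surroundings, with the corresponding bound on $\mathbb EM_n$. Both bounds are attained with no outsiders or with one soloist.*

*Proof.* If weights on the members total at most $\tau$, then $y[u]\le\tau$ for every scientist $u$ in any surroundings. Lemma 1 gives the first claim.

For the second, introduce a slack variable $y_o\ge0$ and write $Y=y_o+\sum_{v\in V}y_v$. Since $Y\le\tau$ exactly when $f(Y)\ge0$, the number $\Theta$ is the maximum of $\sum_{u\in V}c_uf(y[u])$ subject to $f(Y)\ge0$. The objective and the constraint function are concave, and the constraint holds strictly when $Y=t_*$. By Lagrangian duality under Slater's condition, some $\lambda\ge0$ satisfies

$$\Theta=\max_{y\ge0,\;y_o\ge0}\Big(\sum_{u\in V}c_uf(y[u])+\lambda f(Y)\Big).$$

If $\lambda=0$, apply Lemma 2 with no outsiders. Otherwise apply it with a soloist $o$ of rate $\lambda$, for whom $y[o]=Y$. In either case the exponent is at most $\Theta$.

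Finally, $\mathbb EM_n\ge Nnp_n/2$. Also $\mathbb EM_n$ is eventually bounded away from zero, since suboptimal actions have proponents. Hence $\mathbb EM_n\ge n^{\max(1-\Theta,0)-o(1)}$. QED

**Theorem 2.** *$JD\le\Theta\le\min\{JC,\Delta\tau D\}$, and the infimum of $\Theta/J$ over Bernoulli states is $D$.*

*Proof.* Putting weight $t_*$ on a member $v$ with $c[v]=D$, and none elsewhere, gives $\Theta\ge JD$. Since $f\le J$, we have $\Theta\le JC$. By (1) and the symmetry of neighborhoods, every feasible $y$ satisfies

$$\sum_u c_uf(y[u])\le\Delta\sum_u c_u\,y[u]=\Delta\sum_v y_v\,c[v]\le\Delta\tau D.$$

By (1) again, $\tau\le r^{-1}\log(1/\pi)$. Lemma 3 with $B=1$ therefore gives states along which $\limsup\Delta\tau/J\le1$, so that $\Theta/J\to D$. QED

**Theorem 3.** *Without outsiders, the exponent is at most $JC$. Balance is sufficient for equality, and necessary when every $c_u>0$.*

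*Proof.* By Lemma 2, the exponent is at most

$$\Theta^+=\max_{y\ge0}\sum_{u\in V}c_uf(y[u])\le JC,$$

and this maximum is attained. If $G$ is balanced, choose $y$ with every $y[u]=t_*$. Lemma 1 then shows that the exponent is at least $JC$.

Conversely, suppose every $c_u>0$ and $\Theta^+=JC$. A maximizer must have $y[u]=t_*$ for every $u$, so $y/t_*$ balances $G$. QED

**Theorem 4.** *Without outsiders, the exponent is at least $JF$, and claims (i) and (ii) hold.*

*Proof.* Let $z$ attain $F$, and put $y=t_*z$. Then every $y[u]\le t_*<\tau$, and concavity gives $f(y[u])\ge Jz[u]$. Lemma 1 gives the lower bound.

For (i), let $y$ attain $\Theta^+$. Since $\Theta^+\ge0$, we have $\sum_u c_u(1-f(y[u]))\le C$. Each term is positive, so (1) gives $c_{\min}\pi e^{r\,y[u]}\le C$ for each $u$. Thus

$$y[u]\le T:=r^{-1}\log\big(C/(\pi c_{\min})\big).$$

The vector $y/T$ is feasible for the program defining $F$, and hence

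$$\Theta^+\le\Delta\sum_u c_u\,y[u]\le\Delta TF.$$

Lemma 3 with $B=C/c_{\min}$ gives states along which $\limsup\Delta T/J\le1$. So $F$ cannot be replaced by a larger constant.

For (ii), unit weight on a member who sees $D$ proponents gives $F\ge D$. Weight $1/D$ on each proponent is also feasible and gives $F\ge k/D$. Hence $F\ge\sqrt k$.

To construct a slow group, take $m=\lceil\sqrt k\rceil$ mutually linked professors who prefer $a^*$. Add $k-m$ students who prefer $a^*$, each linked to just one professor, with at most $m$ per professor. For each other action, add one proponent linked to just one professor; these are not counted as students.

Every neighborhood contains at least as many professors as students. So, for every $y\ge0$, the sum of $y[u]$ over students is at most its sum over professors. Applying $f(t)\le\Delta t$ to the students gives

$$\sum_u c_uf(y[u])\le\sum_{u\text{ a professor}}\big(f(y[u])+\Delta\,y[u]\big)\le m\psi.$$

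Here $\psi$ is finite by (1). Lemma 2 completes the proof. QED

**Theorem 5.** *For fixed $G$ and $C$, the optimum $\Theta=JC$ is attained with one proponent and allows at most $d\tau/t_*$ IC members. If $G$ is not balanced, an isolated group of IC members falls short of $JC$.*

*Proof.* With one proponent, $D=C$, so Theorem 2 gives the first claim.

Suppose $\Theta=JC$, and let $P$ be the set of proponents of $a^*$. A maximizer $y$ has $y[u]=t_*$ for all $u\in P$. Therefore

$$|P|\,t_*\le\sum_{u\in V}y[u]\le d\sum_{v\in V}y_v\le d\tau.$$

By Lemma 4, every IC member lies in $P$. The same lemma shows that every $c_u$ is positive in a group of IC members, so the last claim follows from Theorem 3. QED

### Lemmas

Write $f_s(t)=1-\mathbb E\,e^{t(s-X)}$, so that $f_r=f$.

**Lemma 1.** *Fix any surroundings. Let $y\ge0$ be weights on the members such that $y[u]\le\tau$ for every scientist $u$, including outsiders. Put $\beta=\sum_{u\in V}c_uf(y[u])$. Then the exponent is at least $\beta$, and $\mathbb EM_n\le n^{\max(1-\beta,0)+o(1)}$.*

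*Proof.* By scaling $y$ down slightly and passing to the limit, we may assume that every $y[u]<\tau$. Choose $s\in(r,\mathbb EX)$ so close to $r$ that $f_s(y[u])\ge0$ for every scientist. Put $\beta_s=\sum_{u\in V}c_uf_s(y[u])$. Since $\beta_s\to\beta$ as $s\downarrow r$, it suffices to prove both bounds with $\beta_s$.

*Step 1: Someone is always convinced.* Let $Z_u(n)$ be the sum of (outcome $-\,s$) over $u$'s performances of $a^*$ in the first $n$ stages. For a member $v$, let $S_v(n)$ be the sum of $Z_u(n)$ over the scientists she reads. Call her *convinced* when $S_v(n)>0$, that is, when her estimate of $a^*$ exceeds $s$. Define

$$W_n=\exp\Big(-\sum_{v\in V}y_vS_v(n)\Big)=\exp\Big(-\sum_u y[u]Z_u(n)\Big).$$

Condition on the past and on all choices at stage $n$. Each scientist $u$ who performs $a^*$ contributes to $W_n/W_{n-1}$ an independent factor with mean $1-f_s(y[u])\le1$. Keep only the factors of members who experiment with $a^*$, and average over those independent experiments. Writing $\varepsilon_{u,n}$ for their probabilities, we obtain

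$$\mathbb E[W_n\mid\text{past}]\le W_{n-1}\prod_{u\in V}\big(1-\varepsilon_{u,n}f_s(y[u])\big).$$

So $W$ is a nonnegative supermartingale with $\mathbb EW_x\le x^{-\beta_s+o(1)}$.

Let $B_x$ be the event that, after some stage $j\ge x$, no member is convinced. At such a stage $W_j\ge1$. The maximal inequality for nonnegative supermartingales gives

$$\Pr(B_x)\le x^{-\beta_s+o(1)}.\tag{2}$$

*Step 2: Conviction spreads.* Put $\ell=\lceil\log^2n\rceil$. Let $H_n$ be the event that both of the following hold.

- Members experiment at most $\ell$ times in total in the first $n$ stages.
- Whenever a member has seen at least $\ell$ outcomes of an action, her estimate is above $s$ if the action is $a^*$, and below $s$ otherwise.

The number of experiments is a sum of independent indicators with total mean $O(\log n)$. The outcomes that a member sees from one action, ordered by stage and then by scientist, form an initial segment of an i.i.d. sequence, because actions are chosen before their outcomes are drawn. The Chernoff and Hoeffding bounds, the latter summed over sample sizes at least $\ell$, give $\Pr(H_n^c)\le e^{-\gamma\ell}$ for some $\gamma>0$ and all large $n$.

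Call a mistake by a convinced member a *lapse*. A lapse that is not an experiment uses an action whose estimate exceeds $s$. On $H_n$, the member has seen that action fewer than $\ell$ times, and each lapse adds an observation. So there are at most $(NK+1)\ell$ lapses in the first $n$ stages.

Suppose $H_n$ holds and $B_x$ fails. At every lapse-free stage after $x$, there is a convinced member, and all convinced members perform $a^*$. After $N\ell$ such stages, some member has performed $a^*$ at least $\ell$ times and is permanently convinced. Every further $\ell$ such stages permanently convince all members adjacent to a permanently convinced member. Since $G$ is connected, $2N\ell$ such stages permanently convince everyone, and all later mistakes are lapses.

Hence $M_n\le N(x+\kappa\ell)$, where $\kappa=2N+NK+1$. It follows that

$$\Pr\big(M_n>N(x+\kappa\ell)\big)\le\Pr(B_x)+e^{-\gamma\ell}.$$

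By (2), taking $x=\lfloor n/4\rfloor$ gives the bound on $p_n$. Summing over $1\le x\le n$ gives the bound on $\mathbb EM_n$. QED

**Lemma 2.** *Suppose there are no outsiders, or just one soloist $o$, with rate $c_o=\lambda$. Let*

$$\beta=\max_{y\ge0}\sum_u c_uf(y[u]),$$

*where the weights and the sum range over all scientists. The maximum is attained, and the exponent is at most $\beta$.*

*Proof.* Let $P=\{u:c_u>0\}$. Define $\beta_s$ as $\beta$ is defined, with $f_s$ in place of $f$. The vectors $(y[u])_{u\in P}$ form a finitely generated, and therefore closed, cone. Also $f_s(t)\le1-\pi e^{st}$. So for $s\in[r/2,r]$ all the maxima are attained in one compact subset of that cone, and $\beta_s\to\beta$ as $s\uparrow r$. It suffices to fix $r/2<s<s'<r$ and show that the exponent is at most $\beta_s$.

Let $y$ attain $\beta_s$. Put $t_u=y[u]$ and $g_u=c_uf_s'(t_u)$. The first-order conditions give

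$$\sum_{u\text{ read by }v}g_u\le0\quad\text{for every }v,\qquad\text{and}\qquad\sum_u t_ug_u=0.\tag{3}$$

*Step 1: A rival becomes established.* Let $b$ be an action with mean $r$. Draw in advance each scientist's successive outcomes from $b$. For each other action, draw in advance the outcome she would get at each stage.

Fix a large $n_1$ and put $n_0=n_1+N$. Let $H$ be the event that all of the following hold.

- For each scientist, all running averages of her sequence of outcomes from $b$ exceed $s'$.
- All potential outcomes of other actions through stage $n_0$ are zero.
- Every proponent of $b$ experiments with $b$ at stage $n_1$, and nobody experiments in the next $N$ stages.

These conditions are independent, and each has positive probability. For the first, recall that a random walk with positive drift stays positive forever with positive probability. So $\Pr(H)>0$.

On $H$, the only action that can have a positive estimate through stage $n_0$ is $b$. It therefore spreads through $G$, and by stage $n_0$ every member has seen it. The soloist, if present, has tried it himself. From then on everyone's estimate of $b$ exceeds $s'$.

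*Step 2: A sufficient condition for stalling.* For $j>n_0$, let $I_{u,j}$ indicate that $u$ experiments with $a^*$ at stage $j$, an event of probability $\varepsilon_{u,j}$. Let $X_{u,j}$ be her potential outcome from $a^*$. These variables are independent of $H$. Put

$$R_v(n)=\sum_{u\text{ read by }v}\ \sum_{n_0<j\le n}I_{u,j}(X_{u,j}-s').$$

Let $E_n$ be the event that $R_v(j)\le0$ for every scientist $v$ and all $n_0<j\le n$.

On $H\cap E_n$, induction on the stage shows that nobody's estimate of $a^*$ exceeds $s'$, and that between $n_0$ and $n$ this action is performed only in experiments. If those experiments number at most $\sqrt n$ and $n$ is large, the group is stalled at $n$.

*Step 3: A change of measure.* Define a measure $Q$ under which the pairs $(I_{u,j},X_{u,j})$ remain independent, and each has density

$$\frac{\exp\big(t_uI_{u,j}(s-X_{u,j})\big)}{1-\varepsilon_{u,j}f_s(t_u)}$$

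with respect to its true law. For $u\in P$,

$$\mathbb E_Q\,I_{u,j}=\frac{c_u(1-f_s(t_u))+o(1)}{j},\qquad \mathbb E_Q\,I_{u,j}(X_{u,j}-s)=\frac{g_u+o(1)}{j}.$$

Both variables have variance $O(1/j)$. Since $\sum_j 1/(j\log^2j)$ converges, Kolmogorov's strong law gives, $Q$-almost surely,

$$\frac{1}{\log n}\sum_{n_0<j\le n}I_{u,j}\to c_u(1-f_s(t_u))>0,\qquad \frac{1}{\log n}\sum_{n_0<j\le n}I_{u,j}(X_{u,j}-s)\to g_u.\tag{4}$$

If $v$ reads nobody in $P$, then $R_v$ is identically zero. Otherwise (3), (4), and $s'>s$ imply that $R_v(n)\to-\infty$. So there is a fixed $n_2$ such that, with positive $Q$-probability, every $R_v(n)\le0$ for all $n\ge n_2$.

Replacing all $X_{u,j}$ with $j\le n_2$ by zero preserves these inequalities and makes them hold before $n_2$ as well. Conditional on the other variables, those finitely many outcomes are all zero with positive $Q$-probability. Hence $Q(E_\infty)>0$, where $E_\infty=\bigcap_nE_n$.

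The logarithm of the likelihood ratio of the true measure to $Q$, through stage $n$, is

$$\sum_{u\in P}\ \sum_{n_0<j\le n}\Big(t_uI_{u,j}(X_{u,j}-s)+\log\big(1-\varepsilon_{u,j}f_s(t_u)\big)\Big).$$

By (3) and (4), this is $-(\beta_s+o(1))\log n$, $Q$-almost surely.

Fix $\delta>0$. For large $n$, with $Q$-probability at least $Q(E_\infty)/2$, the event $E_n$ holds, the experiments with $a^*$ number at most $\sqrt n$, and the likelihood ratio is at least $n^{-\beta_s-\delta}$. By Step 2,

$$p_n\ge\tfrac12\Pr(H)\,Q(E_\infty)\,n^{-\beta_s-\delta}.$$

Since $\delta$ was arbitrary, the exponent is at most $\beta_s$. QED

**Lemma 3.** *Fix $B\ge1$. Consider Bernoulli states in which $a^*$ succeeds with probability $1-e^{-L}$ and every other action with probability $1-L^{-2}$. Then*

$$\limsup_{L\to\infty}\frac{\Delta\log(B/\pi)}{rJ}\le1.$$

*Proof.* Here $\pi=e^{-L}$, $r\to1$, and $\Delta\sim L^{-2}$. So $(\Delta/r)\log(B/\pi)\sim1/L$. Also

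$$f(t)=1-e^{-t/L^2}\big(1-e^{-L}+e^{t-L}\big),$$

and therefore $J\ge f(L-\sqrt L)\sim1/L$. QED

**Lemma 4.** *A nearly greedy method with rate zero for $a^*$ is not IC.*

*Proof.* Consider an isolated user of the method. Suppose that at some stage she has a positive chance of experimenting with another action. With positive probability, $a^*$ yields only zeros before that stage, the experiment occurs, and its outcome is positive. Her estimate of the other action then stays positive, so she never performs $a^*$ again.

Otherwise she never experiments. Let $a$ be an action that she performs first with positive probability. Since the problem is difficult, $a$ is suboptimal in some state. In that state she has a positive chance of starting with $a$ and obtaining a positive outcome, after which she repeats $a$ forever. QED

## References

Auer, P., N. Cesa-Bianchi, and P. Fischer. 2002. "Finite-Time Analysis of the Multiarmed Bandit Problem." *Machine Learning* 47:235–56.

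Bala, V., and S. Goyal. 1998. "Learning from Neighbours." *Review of Economic Studies* 65:595–621.

Banihashem, K., N. Collina, and A. Slivkins. 2026. "Bandit Social Learning with Exploration Episodes." arXiv:2602.05835.

Banihashem, K., M. Hajiaghayi, S. Shin, and A. Slivkins. 2023. "Bandit Social Learning under Myopic Behavior." *Advances in Neural Information Processing Systems* 36.

Fan, L., and P. W. Glynn. 2021. "The Fragility of Optimized Bandit Algorithms." arXiv:2109.13595.

Garbit, R., and K. Raschel. 2016. "On the Exit Time from a Cone for Random Walks with Drift." *Revista Matemática Iberoamericana* 32:511–32.

Grinstead, D. L., and P. J. Slater. 1990. "Fractional Domination and Fractional Packing in Graphs." *Congressus Numerantium* 71:153–72.

Holman, B., and J. Bruner. 2015. "The Problem of Intransigently Biased Agents." *Philosophy of Science* 82:956–68.

Kolla, R. K., K. Jagannathan, and A. Gopalan. 2018. "Collaborative Learning of Stochastic Bandits over a Social Network." *IEEE/ACM Transactions on Networking* 26:1782–95.

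Mayo-Wilson, C., K. J. S. Zollman, and D. Danks. 2011. "The Independence Thesis: When Individual and Social Epistemology Diverge." *Philosophy of Science* 78:653–77.

Mayo-Wilson, C., K. J. S. Zollman, and D. Danks. 2013. "Wisdom of Crowds versus Groupthink: Learning in Groups and in Isolation." *International Journal of Game Theory* 42:695–723.

Rosenstock, S., J. Bruner, and C. O'Connor. 2017. "In Epistemic Networks, Is Less Really More?" *Philosophy of Science* 84:234–52.

Vial, D., S. Shakkottai, and R. Srikant. 2022. "Robust Multi-Agent Bandits over Undirected Graphs." *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 6 (3), article 53.

Weatherall, J. O., C. O'Connor, and J. Bruner. 2020. "How to Beat Science and Influence People." *British Journal for the Philosophy of Science* 71:1157–86.

Zollman, K. J. S. 2007. "The Communication Structure of Epistemic Communities." *Philosophy of Science* 74:574–87.

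Zollman, K. J. S. 2010. "The Epistemic Benefit of Transient Diversity." *Erkenntnis* 72:17–35.
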